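# The leader's problem in competitive influence maximization with passive viewers: tight approximation thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the passive viewer model of Kahr, Leitner and Ljubić, two campaigns compete through the numbers of impressions they cause at each user, who then chooses according to a multinomial logit model. Existing methods address the follower, who knows the competitor's seed set. We determine the approximability of the problem of the leader, who commits first and faces a follower with at least the same budget. We assume that impressions of both campaigns have equal utility, and we count every user, seeded or not, as a customer.

Let $\Delta$ bound the indegrees of the network. For equal budgets, the best ratio achievable in randomized polynomial time is $\Theta\big((\ln\Delta/\ln\ln\Delta)^2\big)$. If the follower's budget is larger by a fixed factor $\beta>1$, it is $\exp\big((1+o(1))\sqrt{2\ln\beta\ln\Delta}\big)$. The algorithms work on arbitrary networks and against every response. The lower bounds assume $\mathrm{NP}\ne\mathrm{RP}$, hold for every sufficiently large constant $\Delta$, and apply to both adversarial and self-interested followers. For equal budgets, the optimal value can be estimated within $O(\ln\Delta/\ln\ln\Delta)$, so finding a good seed set is harder than estimating its value.

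**Keywords:** Competitive influence maximization, multinomial logit model, bilevel optimization, approximation algorithms

## 1 Introduction

A marketing campaign in an online social network is visible to competitors, who can observe which influencers were hired before hiring their own. The *influence maximization problem* of Kempe et al. [16] has therefore been extended to competitive settings, in which a *leader* selects seed nodes and a *follower* responds.

The follower's side is well understood. In several propagation models its objective is monotone and submodular, which yields a $(1-1/e)$-approximation (Bharathi et al. [3], Carnes et al. [4]). Exact methods based on Benders decomposition are also available (Kahr et al. [15]).

The leader faces a bilevel problem, about which much less is known. Bharathi et al. [3] raised the question of first-mover strategies and treated special graph classes. Hatano et al. [12] study mixed leader strategies in a bipartite advertising model. In facility location, the corresponding problem is $\Sigma_2^p$-hard (Davydov et al. [8]). For location with logit demand, Qi et al. [19] rule out constant ratios in polynomial time unless $\mathrm P=\mathrm{NP}$, and obtain an approximation guarantee by solving a mixed-integer conic program.

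Kahr et al. [14] introduced a model in which users may view content without forwarding it. Each impression enters a *multinomial logit* (MNL) model [17], together with the option of staying resistant. The resulting objective is the expected *patronage*. They solve the follower's problem for a given leader seed set. In their experiments, that set is computed as if there were no competitor. This article asks how it should be chosen when a competitor will respond.

### 1.1 Motivation

**Choosing without knowledge of the response.** A seed set that is optimal for a monopolist may lose almost all of its patronage to a follower who reaches the same users more often. Even evaluating a leader's solution requires solving the follower's NP-hard problem. A guarantee for the leader must also hold against responses that no efficient algorithm can find.

**The role of impressions.** If users adopt whichever content reaches them first, an arbitrarily small advantage wins a user completely. In the passive viewer model, the follower must *multiply* the leader's number of impressions to take most of a user's patronage. A user receives at most $\Delta$ impressions from a campaign, so such outbidding cannot be repeated often. We show that this protects a leader who has no budget advantage, and we determine how much of that protection can be obtained efficiently.

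### 1.2 Scientific contribution and outline

We are not aware of earlier polynomial-time guarantees for the leader in this model. Let $\Lambda=\ln\Delta/\ln\ln\Delta$. The following results assume equal utilities per impression and count all nodes as customers; Remark 1 discusses both conventions. The lower bounds assume $\mathrm{NP}\neq\mathrm{RP}$ and a sufficiently large constant $\Delta$.

- For equal budgets, we give a randomized $O(\Lambda^2)$-approximation and show that this is optimal up to a constant factor.
- For a follower with $\beta>1$ times the leader's budget, where $\beta$ is fixed, we show that the optimal ratio is $\exp\big((1+o(1))\sqrt{2\ln\beta\ln\Delta}\big)$.
- For equal budgets, some seed set always secures an $\Omega(1/\Lambda)$ fraction of the monopoly patronage. The optimal value can thus be estimated within $O(\Lambda)$, and our lower bound cannot come from a gap in optimal values. Instead, we show that every good seed set certifies the satisfiability of a formula. See Feige and Jozeph [10] for a general study of such separations.

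The algorithm builds on *stable lotteries* from committee selection (Cheng et al. [6], Jiang et al. [13], Charikar et al. [5], Song et al. [21]). The latter three works construct committees of size $k$ against which a single rival wins an $O(1/k)$ fraction of the voters. Their bounds are vacuous against $k$ rivals, which is where our results begin. The reduction starts from the partition systems of Feige [9]. Its new ingredient is a family of influencers in which the follower can outbid overlapping leader seeds at no extra cost.

Section 2 defines the problem and states the main results. Section 3 presents the algorithm, Section 4 the reduction, and Section 5 our conclusions. All proofs are collected in Appendix A.

## 2 Problem definition

An instance consists of a simple directed graph $G=(V,A)$ with $n$ nodes, forwarding and viewing probabilities $0\le p^{\mathrm f}_{ij}\le p^{\mathrm v}_{ij}\le1$ for $(i,j)\in A$, resistances $r_j>0$, and budgets $k,k'\ge1$. All data are rational. Throughout, $\Delta\ge16$ is an upper bound on the indegrees. The leader selects $L\subseteq V$ with $|L|\le k$. The follower then selects $S\subseteq V\setminus L$ with $|S|\le k'$.

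### 2.1 Propagation model

We use the model of Kahr et al. [14, Sections 2.1 and 2.4]. In a *scenario* $\omega$, each arc $(i,j)$ independently is an activation arc with probability $p^{\mathrm f}_{ij}$, a viewing arc with probability $p^{\mathrm v}_{ij}-p^{\mathrm f}_{ij}$, and absent otherwise. Both campaigns propagate in the same scenario, which neither player observes.

Let $\mathcal A_\omega(L)\supseteq L$ be the set of nodes reachable from $L$ along activation arcs. Let $\mathcal N^-_\omega(j)$ be the set of nodes $i$ for which $(i,j)$ is present. The number of the leader's impressions at $j$ is
$$\ell_j^\omega=|\mathcal A_\omega(L)\cap\mathcal N^-_\omega(j)|.$$
The number $\nu_j^\omega$ of the follower's impressions is defined in the same way from $S$, except that nodes in $L$ do not forward the follower's content. In particular, $\nu_j^\omega\le|\mathcal A_\omega(S)\cap\mathcal N^-_\omega(j)|$.

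### 2.2 Objective functions

We assume that each node derives equal utility from impressions of the two campaigns. After rescaling the resistances, the expected patronages of the leader and of the responding follower are
$$\sigma_{\mathtt L}(L,S)=\mathbb E_\omega\sum_{j\in V}\frac{\ell_j^\omega}{\ell_j^\omega+\nu_j^\omega+r_j},\qquad \sigma_{\mathtt R}(L,S)=\mathbb E_\omega\sum_{j\in V}\frac{\nu_j^\omega}{\ell_j^\omega+\nu_j^\omega+r_j}.\tag{1}$$

We use three derived quantities:

- The *secured patronage* $\underline\sigma(L)$ is the minimum of $\sigma_{\mathtt L}(L,S)$ over all feasible $S$.
- The *optimistic patronage* $\overline\sigma(L)$ is the maximum of $\sigma_{\mathtt L}(L,S)$ over all feasible $S$ that maximize $\sigma_{\mathtt R}(L,\cdot)$.
- The *monopoly patronage* is $W=\max_{|L|\le k}\sigma_{\mathtt L}(L,\emptyset)$.

Clearly $\underline\sigma(L)\le\overline\sigma(L)\le W$. The *leader's problem* is to maximize an objective $\sigma$ with $\underline\sigma\le\sigma\le\overline\sigma$. Our results hold for every such $\sigma$. They therefore cover the max-min problem as well as the pessimistic and optimistic bilevel problems. A *$\rho$-approximation* is a randomized polynomial-time algorithm whose output $L$ satisfies $\mathbb E\,\sigma(L)\ge\max_{|L'|\le k}\sigma(L')/\rho$.

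### 2.3 Approximation thresholds

**Theorem 1.** *Let $k'=k$. There are absolute constants $c_1,c_2>0$ such that the following holds.*

*(a) A randomized polynomial-time algorithm finds $L$ with $\mathbb E\,\underline\sigma(L)\ge W/(c_1\Lambda^2)$. In particular, it is a $c_1\Lambda^2$-approximation.*

*(b) For every sufficiently large constant $\Delta$, there is no $c_2\Lambda^2$-approximation unless $\mathrm{NP}=\mathrm{RP}$. This holds even if all probabilities are $0$ or $1$ and all resistances are $1$.*

**Theorem 2.** *If $k'=k$, some feasible $L$ satisfies $\underline\sigma(L)=\Omega(W/\Lambda)$. Consequently, the optimal value of the leader's problem can be estimated within a factor $O(\Lambda)$ in randomized polynomial time.*

**Theorem 3.** *Fix a rational $\beta>1$ and let $k'=\lfloor\beta k\rfloor$. The following holds, where $o(1)$ refers to $\Delta\to\infty$.*

*(a) A randomized polynomial-time algorithm finds $L$ with*
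$$\mathbb E\,\underline\sigma(L)\ge W\exp\big(-(1+o(1))\sqrt{2\ln\beta\ln\Delta}\big).$$

*(b) For every sufficiently large constant $\Delta$, there is no $\exp\big((1-o(1))\sqrt{2\ln\beta\ln\Delta}\big)$-approximation unless $\mathrm{NP}=\mathrm{RP}$, even under the restrictions of Theorem 1(b).*

**Remark 1.** Kahr et al. [14] omit the nodes of $L\cup S$ from the sums in (1). This lowers the leader's patronage by at most $k+k'$. Our bounds on $\underline\sigma$ then hold with this additive loss, similar to the additive term in their worst-case bounds. The hardness proofs apply unchanged.

They also allow different MNL weights $a_j$ and $b_j$ for the leader and the follower. If $b_j\le\chi a_j$ for all $j$ and some $\chi\ge1$, our bounds on $\underline\sigma$ lose only a factor $\chi$, because
$$\frac{a_j\ell}{a_j\ell+b_j\nu+r_j}\ge\frac1\chi\cdot\frac{\ell}{\ell+\nu+r_j/a_j}.$$

## 3 Approximation algorithm

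Fix $\beta\ge1$ and let $k'\le\beta k$. We bound the leader's patronage from below by a difference of two terms, one depending only on $L$ and the other only on $S$. A lottery over the nodes then controls the second term for all $S$ simultaneously.

### 3.1 Clock representation of the MNL model

We use the standard representation of logit choice by exponential clocks. A *contact* $v=(j,\omega,\tau)$ consists of a node $j$, a scenario $\omega$, and independent exponential variables: $\tau_i$ of rate $1$ for each $i\in\mathcal N^-_\omega(j)$, and $\tau_0$ of rate $r_j$. Let $\mathbb M$ be the sum over $j\in V$ of the corresponding probability measures. Integrals over contacts refer to $\mathbb M$.

For $P\subseteq V$, let
$$Z_v(P)=\min\{\tau_i: i\in\mathcal A_\omega(P)\cap\mathcal N^-_\omega(j)\},$$
with $\min\emptyset=\infty$. We omit braces for singletons. Then $Z_v(P)=\min_{i\in P}Z_v(i)$, and
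$$\sigma_{\mathtt L}(L,\emptyset)=\mathbb M\{v:Z_v(L)<\tau_0\}.\tag{2}$$

The next lemma shows that the leader's patronage also accounts for contacts that it loses by a bounded factor.

**Lemma 4.** *For $C\ge1$, the set*
$$H(C)=\Big\{v:\ Z_v(L)<\tau_0,\ \ Z_v(S)\ge\frac{\min\{Z_v(L),1\}}{C}-\frac1\Delta\Big\}$$
*satisfies $\mathbb M(H(C))\le8C\,\sigma_{\mathtt L}(L,S)$.*

### 3.2 Separating the two players

Choose an integer $m\ge2$ and numbers $C_0,\dots,C_{m-1}\ge1$ whose product is at least $\Delta$. Set $z_0=1$ and $z_{t+1}=z_t/C_t$. The *grade* $\operatorname{gr}(z)$ is the number of indices $t\in\{1,\dots,m-1\}$ with $z\le z_t$. Define
$$\alpha=\beta\Big(1+\frac1m\Big),\qquad f_v(P)=\alpha^{\operatorname{gr}(Z_v(P))}\,\mathbf 1[Z_v(P)<\tau_0].$$
Note that $f_v(P)=\max_{i\in P}f_v(i)$. Finally, let
$$\Gamma=\alpha^{m-1}+\Big(1-\frac1\alpha\Big)\min\Big\{\alpha^{m-1}\max_tC_t,\ \sum_{t=0}^{m-1}\alpha^tC_t\Big\}.$$

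**Lemma 5.** *For all $L,P\subseteq V$ and $S\subseteq V\setminus L$,*
$$\int f_v(L)\mathbf 1[Z_v(L)\le Z_v(P)]-\frac1\alpha\int f_v(S)\mathbf 1[Z_v(S)<Z_v(P)]\ \le\ 8\Gamma\,\sigma_{\mathtt L}(L,S).$$

For $P=\emptyset$, this shows that an exact maximizer of $\int f_v(L)$ is a good seed set, which yields Theorem 2. A greedy solution does not suffice, since the argument tolerates only a relative error of order $1/m$. We therefore use a random set $P$ to restrict attention to contacts on which the leader's seeds rarely overlap.

### 3.3 Sampling from a stable lottery

Set $\varepsilon=1/(m+1)$ and $K=2k/\varepsilon$. For a probability distribution $\mu$ on $V$, let $P_s$ be the set obtained from $s$ independent draws from $\mu$. Define
$$F_s(\mu)=\mathbb E\int f_v(P_s),\qquad g_i(\mu)=\mathbb E\int f_v(i)\mathbf 1[Z_v(i)<Z_v(P_K)].$$
The following is a weighted version of the stable lotteries in [5, 6].

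**Lemma 6.** *In time polynomial in the input size, $m$ and $\alpha^m$, one can compute a distribution $\mu$ that satisfies, with probability at least $1/2$,*
$$g_i(\mu)\le\frac{F_{K+1}(\mu)+\varepsilon W/8}{K}\qquad\forall i\in V.\tag{3}$$

The algorithm computes $\mu$ and returns the set $L$ obtained from $k$ independent draws from $\mu$.

**Theorem 7.** *The returned set satisfies*
$$\mathbb E\,\underline\sigma(L)\ge\frac{W}{256\,(m+1)^2\,\Gamma}.$$

The minimum over $S$ is taken inside the expectation, so the follower may observe the realized set $L$.

## 4 Hardness of approximation

In the instances below, influencers reach customers at different *levels*. A higher level means more impressions, but an influencer can serve fewer customers at that level. If a given formula is satisfiable, the follower can cover the leader's customers without overlap and spend the savings on reaching them one level higher. The leader can prevent this only with a seed set that certifies satisfiability.

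### 4.1 Schedules

We first isolate the numerical requirements. Fix a rational $\beta\ge1$. A *schedule* consists of integers $m\ge2$ and $1\le t_0\le m$, and of rational numbers
$$0<\delta\le2^{-19},\qquad w_1,\dots,w_m>0,\qquad 1=\theta_0\ge\theta_1\ge\dots\ge\theta_m=0.$$
Write $\lambda=1-1/m$ and $\phi(t)=w_1+\dots+w_t$, with $\phi(t)=0$ for $t\le0$. We require
$$w_1+\sum_{t=1}^{m-1}w_{t+1}\theta_tp_t\le\beta\lambda\sum_{t=1}^mw_t\Big(p_t+\frac{p_t^2}2\Big)+\frac\beta{4m}\qquad\forall p\in[0,1]^m,\tag{S1}$$
$$1-\theta_t\le\delta\,\phi(t)\qquad\forall t\in\{0,\dots,m\},\tag{S2}$$
$$\phi(t_0)\ge2^{18}\beta.\tag{S3}$$

Here $\phi(t)$ will be the price of serving customers at height $t$, and $\theta_t$ the fraction of those customers for which the follower outbids the leader. Condition (S1) says that the follower can afford this; its quadratic terms are the savings from overlap. Condition (S2) says that the follower gives up few customers.

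Level $h\ge1$ will correspond to $J_h$ impressions, where
$$J_0=1,\qquad J_{h+1}=J_h\Big\lceil\frac1{\delta\,(1+\phi(h-t_0))}\Big\rceil\quad(0\le h<t_0+m).\tag{4}$$
The *degree* of the schedule is $J_{t_0+m}$.

**Theorem 8.** *Fix a schedule of degree at most $\Delta$. Unless $\mathrm{NP}=\mathrm{RP}$, there is no $(2^{-26}/\delta)$-approximation for instances with $k'=\lfloor\beta k\rfloor$, indegrees at most $\Delta$, probabilities in $\{0,1\}$, and unit resistances.*

**Lemma 9.** *The following schedules exist for every sufficiently large multiple $m$ of four.*

*(a) For $\beta=1$, a schedule with $\delta=2^{20}/m^2$ and degree at most $m^{4m}$.*

*(b) For fixed $\beta>1$, a schedule with $1/\delta=\beta^{(1-o(1))m}$ and degree at most $\beta^{(1/2+o(1))m^2}$.*

For the rest of this section, fix a schedule and set
$$\eta=\frac1{16m},\qquad D=16m,\qquad q=\Big\lceil\frac1{\delta\eta}\Big\rceil.$$
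A *constant* may depend on $\beta$ and the schedule, but not on the formula. We write $[q]=\{1,\dots,q\}$.

### 4.2 Cell systems

A *cell system* consists of a set $U$ of vertices, label sets $\Sigma'$ and $\Sigma$, and a multiset $\mathcal C$ of *cells*. Each cell $c$ has $q$ *slots*. Slot $i\in[q]$ holds a vertex $u_{ci}\in U$ and a map $\pi_{ci}:\Sigma'\to\Sigma$. Every vertex occupies the same number $d$ of slots.

A labeling $a^*:U\to\Sigma'$ is *consistent* if, in every cell $c$, the label $\pi_{ci}(a^*(u_{ci}))$ is the same for all $i$. Given lists $\mathcal L(u)\subseteq\Sigma'$, a cell $c$ *clashes* if
$$\pi_{ci}(\mathcal L(u_{ci}))\cap\pi_{ci'}(\mathcal L(u_{ci'}))\ne\emptyset\quad\text{for some }i\ne i'.$$
The next lemma is a standard variant of the multi-prover system of Feige [9].

**Lemma 10.** *A 3SAT formula can be transformed in polynomial time into a cell system with constant $|\Sigma'|$, $|\Sigma|$ and $d$ such that:*

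- *if the formula is satisfiable, there is a consistent labeling;*
- *otherwise, for all lists with $\sum_u|\mathcal L(u)|\le D|U|$, at most $\delta|\mathcal C|$ cells clash.*

### 4.3 Customers and influencers

**Profiles.** The customers of a cell are described by *profiles* $(x,y,\xi)$. All coordinates of a random profile are independent:

- For $b\in\Sigma$, $x_b$ is uniform on $[q]$.
- For $b\in\Sigma$, $y_b$ equals a blank symbol $\perp$ with probability $\delta$, and is uniform on $[q]$ otherwise.
- For $s\in[N]$, $\xi_s\in\{0,\dots,m-1\}$ satisfies $\Pr[\xi_s\ge t]=\theta_t$.

The constant $N$ is chosen such that
$$\sqrt{\frac{\ln(m+1)}{2N}}\le\min\Big\{\delta,\frac\eta{\phi(m)}\Big\}.\tag{5}$$
A set of profiles is *increasing* if membership is preserved when some $y_b=\perp$ is replaced by an element of $[q]$, and when some $\xi_s$ is increased. Unions and intersections of increasing sets are increasing.

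**Covering price.** For $Q\subseteq\Sigma\times[q]$, let $Q_b=\{i:(b,i)\in Q\}$. We say that $Q$ *covers* $x$ if $x_b\in Q_b$ for some $b$. For a set $X$ of profiles, define
$$\kappa(X)=\mathbb E_{y,\xi}\min\Big\{\frac{|Q|+16\max_b|Q_b|}{q}:\ Q\text{ covers every }x\text{ with }(x,y,\xi)\in X\Big\}.$$
The function $\kappa$ is monotone and subadditive.

**Pieces.** A *stack* is a sequence $(X_1,\dots,X_m)$ of increasing sets, not necessarily nested. Its *height* $T$ at a profile is the largest $t$ such that $X_t$ contains the profile, or $0$ if there is none. A *piece* with *tag* $(b,i)\in\Sigma\times[q]$ assigns a level to every profile. There are three kinds.

| Kind | Data | Level | Cost |
|---|---|---|---|
| special | the set $\{x_b=i\}$ | $t_0$ on this set, $0$ elsewhere | $1/q$ |
| lower | a stack with all $X_t\subseteq\{y_b=i\}$ | $T$ | $\mathbb E\phi(T)$ |
| upper | a stack with all $X_t\subseteq\{y_b=i\}$ | $t_0+T$ where $T\ge1$, $0$ elsewhere | $\mathbb E\phi(T)+\beta\sum_t\lambda^t\kappa(X_t)$ |

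Special pieces provide a hidden good solution for the leader. Upper pieces let the follower outbid special pieces in cells that do not clash. Lower pieces let it reach all remaining customers, which makes the reduction work for a self-interested follower.

**Influencers.** Set $k=D|U|$, $k'=\lfloor\beta k\rfloor$ and $B=|\mathcal C|/k=d/(qD)$. By repeating all cells a constant number of times, we ensure that $B$ is an integer, that $B\ge\beta/\delta$, and that every piece costs at most $\eta B$.

An *influencer* consists of a vertex $u$, a label $a\in\Sigma'$, and a set of pieces of total cost at most $B$. Each piece is placed in a slot $(c,i)$ occupied by $u$ and has tag $(\pi_{ci}(a),i)$. The level of the influencer at a cell and a profile is the largest level assigned by its pieces in that cell, or $0$ if it has none there. Each vertex has a constant number of influencers.

### 4.4 The network

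Every influencer is represented by $k+1$ identical nodes without incoming arcs. For every cell and every profile we add a gadget with three parts.

- **Relays.** There are nodes $1,\dots,J_{t_0+m}$, with an activation arc from each relay $s\ge2$ to relay $s-1$.
- **Inlets.** The influencer nodes of level $h\ge1$ are connected to relay $J_h$. To keep indegrees at most two, each relay is fed by a directed path, and each influencer node to be connected to it has an arc to its own node of that path. All these arcs are activation arcs.
- **Customers.** Each customer has a viewing arc from every relay of the gadget. Their number is proportional to the probability of the profile, with the same total in every cell.

Activation arcs have $p^{\mathrm f}=p^{\mathrm v}=1$, viewing arcs have $p^{\mathrm f}=0$ and $p^{\mathrm v}=1$, and all resistances are $1$. We choose the total number $n_0$ of customers so that there are at most $\delta n_0$ other nodes. The network has polynomial size, and its indegrees are at most the degree of the schedule.

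A seed set *touches* a cell if it contains a node of one of the cell's gadgets. Each player touches at most $\beta k\le\delta|\mathcal C|$ cells. In a cell touched by neither player, a customer receives $J_h$ impressions from a player whose largest level there is $h\ge1$, and none if that level is $0$.

### 4.5 Analysis

A seed set $L$ defines lists: $\mathcal L(u)$ contains the labels of the influencers of $u$ selected in $L$. These lists have total size at most $D|U|$. We call $L$ *revealing* if more than $\delta|\mathcal C|$ cells clash. This can be checked in polynomial time, and by Lemma 10 it certifies that the formula is satisfiable.

**Lemma 11.** *If the formula is satisfiable, some feasible $L^*$ satisfies $\underline\sigma(L^*)\ge2^{-21}n_0$.*

In a cell that does not clash, the leader's pieces must overlap almost as much as small independent sets do.

**Lemma 12.** *In a cell that does not clash, let $T^1,T^2,\dots$ be the heights of some of the leader's lower or upper pieces. Let $T=\max_lT^l$ and $p_t=\Pr[T\ge t]$. Then, for every $t\ge1$,*
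$$p_t+\frac{p_t^2}2\le\frac1{1-\eta}\sum_l\Pr[T^l\ge t].$$

**Lemma 13.** *If the formula is satisfiable and a feasible $L$ is not revealing, then $\overline\sigma(L)\le11\delta n_0$.*

By Lemmas 11 and 13, a good approximation algorithm must return revealing sets on satisfiable formulas. This gives Theorem 8.

## 5 Conclusions

We have determined, in terms of the maximum indegree and assuming $\mathrm{NP}\neq\mathrm{RP}$, how well a leader without a budget advantage can choose its seeds in the passive viewer model with equal utilities. The optimal ratio is polylogarithmic for equal budgets and remains subpolynomial against a follower that is stronger by any fixed factor. The algorithm never solves the follower's problem.

The constants have not been optimized, and we make no claim about practical running times. Our lower bounds concern constant $\Delta$, so the thresholds as functions of $n$ alone remain open. It is also open whether the estimation factor of Theorem 2 can be improved.

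## A Proofs

### A.1 Proofs for Section 3

We may assume $W>0$, since otherwise there is nothing to prove.

*Proof of Lemma 4.* Fix $j$ and $\omega$, and write $\ell=\ell_j^\omega$, $\nu=\nu_j^\omega$ and $r=r_j$. If $\ell=0$, no corresponding contact lies in $H(C)$. So let $\ell\ge1$, and let $\nu'\le\Delta$ be the number of nodes of $\mathcal N_\omega^-(j)$ in $\mathcal A_\omega(S)\setminus\mathcal A_\omega(L)$.

The variable $Z_v(L)$ has density $\ell e^{-\ell z}$. Given $Z_v(L)=z$, membership in $H(C)$ requires that $\tau_0>z$ and that $\nu'$ further independent clocks are at least $\min\{z,1\}/C-1/\Delta$. This has probability at most $\exp(1-rz-\nu'\min\{z,1\}/C)$.

Put $s=\ell+r+\nu'/C$. Integration over $z\le1$ contributes at most $e\ell/s$. Integration over $z>1$ contributes at most $e^{1-s}\le1/s\le\ell/s$. Since $\nu\le\ell+\nu'$, we have $\ell+\nu+r\le2Cs$. Hence the conditional probability of $H(C)$ is at most
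$$\frac{4\ell}s\le\frac{8C\ell}{\ell+\nu+r}.$$
Averaging over $\omega$ and summing over $j$ proves the claim. $\square$

*Proof of Lemma 5.* We bound the difference of the integrands at each contact $v$. It is nonpositive unless $Z_v(L)<\tau_0$ and $Z_v(L)\le Z_v(P)$. Assume both, and let $t=\operatorname{gr}(Z_v(L))$.

If $Z_v(S)\ge Z_v(L)$, then $v\in H(1)$ and the difference is at most $\alpha^{m-1}$.

Otherwise $Z_v(S)<\tau_0$, $Z_v(S)<Z_v(P)$, and the grade of $Z_v(S)$ is at least $t$. If that grade exceeds $t$, the difference is nonpositive. If it equals $t$, the difference is $(1-1/\alpha)\alpha^t$, and we claim that $v\in H(C_t)$. Indeed, $\min\{Z_v(L),1\}/C_t\le z_{t+1}$. For $t<m-1$ we have $Z_v(S)>z_{t+1}$, and for $t=m-1$ we have $z_{t+1}\le1/\Delta$.

Now integrate and apply Lemma 4. Applying it to each $H(C_t)$ separately gives the second term of the minimum in $\Gamma$. Using $H(C_t)\subseteq H(\max_sC_s)$ gives the first. $\square$

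*Proof of Lemma 6.* **Sampling contacts.** All integrands vanish unless $\tau_i<\tau_0$ for some $i\in\mathcal N^-_\omega(j)$. Call such a contact *open*. Let
$$M=\sum_{(i,j)\in A}\frac{p^{\mathrm v}_{ij}}{1+r_j}.$$
The arcs leaving $i$ contribute at most $\sigma_{\mathtt L}(\{i\},\emptyset)$, so $M\le nW$.

Choose an arc $(i,j)$ with probability proportional to its term in $M$. Sample $(\omega,\tau)$ for node $j$, conditioned on $(i,j)$ being present and $\tau_i<\tau_0$. Under this conditioning, $\tau_i$ and $\tau_0-\tau_i$ are independent exponentials of rates $1+r_j$ and $r_j$. Accept the sample if $\tau_i$ is the smallest clock.

Each open contact can be accepted through exactly one arc. Thus the sub-probability law of an accepted sample is $\mathbb M/M$, restricted to open contacts. Scoring rejected samples as zero gives an unbiased estimator of $g_i(\mu)$ with values in $[0,M\alpha^{m-1}]$. By Hoeffding's inequality, polynomially many samples estimate $g_i(\mu)$ within
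$$\zeta=\frac{\varepsilon W}{24K}$$
with exponentially small failure probability. The number of samples can be chosen from $M\le nW$ without knowing $W$. Generating the clocks to polynomially many bits introduces only an exponentially small error.

**Three properties.** First, $g_i$ is convex in $\mu$, because
$$g_i(\mu)=\int f_v(i)\,\mu\big(\{i':Z_v(i')>Z_v(i)\}\big)^K.$$
Second, $F_{K+1}$ is concave, because for each contact
$$\mathbb E f_v(P_{K+1})=\int_0^\infty\Big(1-\mu\big(\{i:f_v(i)\le s\}\big)^{K+1}\Big)\,ds.$$
Third, at most one of $K+1$ draws has a strictly smaller value of $Z_v$ than all others, and such a draw attains $f_v(P_{K+1})$. By symmetry,
$$\sum_i\mu_i\,g_i(\mu)\le\frac{F_{K+1}(\mu)}{K+1}.\tag{6}$$

**Computing the lottery.** For any sequence of $R$ gain vectors in $[0,M']^n$, the multiplicative weights method chooses distributions whose average gain is at least that of the best fixed coordinate minus $O(M'\sqrt{\ln n/R})$ [1]. We run it with the estimated vector $(g_i(\mu^t))_{i\in V}$ as the gain in round $t$, where $\mu^t$ is the current distribution.

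A polynomial number $R$ of rounds makes the regret term at most $\zeta$. With probability at least $1/2$, all estimates are within $\zeta$. In that event, convexity, (6) and concavity give, for the average $\mu$ of $\mu^1,\dots,\mu^R$,
$$g_i(\mu)\le\frac1R\sum_tg_i(\mu^t)\le\frac1R\sum_t\frac{F_{K+1}(\mu^t)}{K+1}+3\zeta\le\frac{F_{K+1}(\mu)}{K+1}+3\zeta.$$
This implies (3). $\square$

*Proof of Theorem 7.* Assume (3) and write $F=F_{K+1}(\mu)$. Let $O$ attain $W$. For every contact and every $P$,
$$f_v(O)\le f_v(P)+\sum_{i\in O}f_v(i)\mathbf 1[Z_v(i)<Z_v(P)].$$
Take $P=P_K$ and integrate. By (2), (3) and $k/K\le1/2$, we obtain $W\le F+(F+W/2)/2$, and hence $W\le2F$. Substituting this into (3) gives
$$g_i(\mu)\le\Big(1+\frac\varepsilon4\Big)\frac FK\qquad\forall i\in V.$$

Let $Y(L)=\mathbb E_{P_K}\int f_v(L)\mathbf 1[Z_v(L)\le Z_v(P_K)]$. Average Lemma 5 over $P=P_K$. The expectation of its second integral is at most $\sum_{i\in S}g_i(\mu)$, and $|S|/\alpha\le(1-\varepsilon)k$. Therefore every $L$ satisfies
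$$8\Gamma\,\underline\sigma(L)\ge Y(L)-(1-\varepsilon)\Big(1+\frac\varepsilon4\Big)\frac kKF.$$

Now let $L$ consist of $k$ draws from $\mu$, independent of $P_K$. For a fixed contact, select a draw that minimizes $Z_v$ among all $K+k$ draws, breaking ties uniformly. Given the multiset of all draws, the selected one is among the leader's with probability $k/(K+k)$. Thus
$$\mathbb E\,Y(L)\ge\frac k{K+k}F_{K+k}(\mu)\ge\Big(1-\frac\varepsilon2\Big)\frac kKF.$$
Since $k/K=\varepsilon/2$, we conclude that $8\Gamma\,\mathbb E\,\underline\sigma(L)\ge\varepsilon^2F/8\ge\varepsilon^2W/16$. The theorem follows because (3) holds with probability at least $1/2$ and $\underline\sigma\ge0$. $\square$

### A.2 Proofs for Section 4

*Proof of Lemma 9.* (a) Let $t_0=m$, $\delta=2^{20}/m^2$, and
$$w_t=2^{-12}\Big(\frac t{m+1-t}\Big)^2,\qquad\theta_t=\begin{cases}1&\text{if }t\le m/2,\\[2pt]\lambda\Big(\dfrac{t(m-t)}{(t+1)(m+1-t)}\Big)^2&\text{if }t>m/2.\end{cases}$$
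The sequence $\theta$ is nonincreasing, because $(t+1)(m+1-t)=t(m-t)+m+1$ and $t(m-t)$ decreases for $t\ge m/2$.

We verify (S1) term by term. For $m/2<t<m$, we have $w_{t+1}\theta_t=\lambda w_t$. For $t\le m/2$, we have $w_{t+1}/w_t\le(1+1/t)^4\le\lambda+16/t$, and so
$$w_{t+1}p_t-\lambda w_t\Big(p_t+\frac{p_t^2}2\Big)\le w_t\Big(\frac{16p_t}t-\frac{p_t^2}4\Big)\le\frac{256\,w_t}{t^2}\le\frac1{4m^2}.$$
These $m/2$ terms and $w_1=2^{-12}/m^2$ sum to at most $1/(4m)$.

Condition (S2) is trivial for $t\le m/2$. For $t>m/2$, put $s=m+1-t\le m/2$. Then
$$1-\theta_t\le\frac1m+\frac2{t+1}+\frac2s\le\frac5s.$$
Keeping only the weights of index greater than $m/4$ gives
$$\phi(t)\ge2^{-16}m^2\sum_{i=s}^{3m/4}\frac1{i^2}\ge2^{-16}m^2\Big(\frac1s-\frac4{3m}\Big)\ge\frac{2^{-16}m^2}{3s}.$$
Hence $\delta\phi(t)\ge16/(3s)$, which proves (S2).

For large $m$, both (S3) and $\delta\le2^{-19}$ hold, the former because $w_m=2^{-12}m^2$. Each of the $2m$ factors in (4) is at most $m^2$.

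(b) Let $w_t=(\beta\lambda)^{t-1}/(4m)$, $\delta=1/w_m$, and $\theta_t=1$ for $t<m$. Conditions (S1) and (S2) are immediate. Since $\lambda^m\ge1/4$, we have $\beta^{t-1}/(16m)\le w_t\le\beta^t$. Thus $1/\delta=\beta^{(1-o(1))m}$, and (S3) holds for some $t_0=O(\ln m)$.

In (4), the factor is at most $2\beta^m$ for $h\le t_0$. For $h=t_0+t$ with $t\ge1$, it is at most $\lceil w_m/w_t\rceil\le2\beta^{m-t}$. The product of all factors is at most $\beta^{m^2/2+O(m\ln m)}$. $\square$

*Proof of Lemma 10.* We use the following form of label cover [2, 9, 20]. For every $\gamma>0$, a 3SAT formula can be transformed in polynomial time into a biregular bipartite graph with sides $U$ and $U'$, with a map $\pi:\Sigma'\to\Sigma$ on each edge. The degrees and label sets depend only on $\gamma$. A labeling of $U$ by $\Sigma'$ and of $U'$ by $\Sigma$ *satisfies* an edge if $\pi$ sends the first label to the second. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $\gamma$ fraction.

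Take $R=\lceil2qD/\delta\rceil$ and $\gamma=\delta/(2q^2R^2)$. Create a cell for each $u'\in U'$ and each ordered $q$-tuple of edges at $u'$, with repetitions allowed. Its slots hold the endpoints in $U$ and the maps of these edges. Regularity and the first claim are immediate.

Suppose the formula is unsatisfiable, and fix lists of total size at most $D|U|$. At most a $D/R$ fraction of the vertices have more than $R$ labels. Thus at most a fraction $qD/R\le\delta/2$ of the cells contain such a vertex.

Draw two independent labelings $a,a'$ of $U$, choosing each label uniformly from its list, or arbitrarily if the list is empty. Fix $i\ne i'$. For fixed $a,a'$ and a uniformly random cell $c$, the event
$$\pi_{ci}(a(u_{ci}))=\pi_{ci'}(a'(u_{ci'}))$$
has probability at most $\gamma$. Indeed, this probability is the expected fraction of satisfied edges when $U$ is labeled by $a$ and each $u'$ is labeled by mapping $a'$ along a random incident edge.

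If slots $i$ and $i'$ of a cell clash and both lists have size at most $R$, the event holds for that cell with probability at least $R^{-2}$. Summing over pairs of slots, such clashes occur in at most a fraction $q^2R^2\gamma=\delta/2$ of the cells. $\square$

*Proof of Lemma 11.* Let $a^*$ be a consistent labeling. Split the $d=qDB$ slots of each vertex $u$ into $D$ groups of size $qB$. For each group, select the influencer with label $a^*(u)$ that has one special piece in each slot of the group. Its cost is $B$, and we obtain a set $L^*$ of $k$ influencers. In every cell, the selected pieces are $\{x_b=i\}$, $i\in[q]$, for one common $b$. Hence $L^*$ has level $t_0$ everywhere.

Consider any feasible $S$. The average cost of its pieces per cell is at most $k'B/|\mathcal C|\le\beta$. Choose a uniformly random cell and a random profile.

Let $X$ be the union of all sets in the follower's upper pieces in the cell. By subadditivity and $\lambda^t\ge1/4$, the average of $\kappa(X)$ over the cells is at most $4$. By Markov's inequality, with probability at least $1/2$ over the cell and $(y,\xi)$, all $x$ with $(x,y,\xi)\in X$ are covered by some $Q$ with $|Q|+16\max_b|Q_b|\le8q$. Then $|Q_b|\le q/2$ for all $b$, and a random $x$ is not covered with probability
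$$\prod_b\Big(1-\frac{|Q_b|}q\Big)\ge4^{-|Q|/q}\ge2^{-16}.$$
Thus the profile lies outside $X$ with probability at least $2^{-17}$.

By (S3), a lower piece of the follower has height greater than $t_0$ with probability at most $\beta/\phi(t_0)\le2^{-18}$. The cell is touched with probability at most $\delta\le2^{-19}$. Consequently, at least $2^{-19}n_0$ customers in untouched cells receive $J_{t_0}\ge1$ impressions from the leader and at most as many from the follower. Each contributes at least $1/3$ to $\sigma_{\mathtt L}(L^*,S)$. $\square$

*Proof of Lemma 12.* Since the cell does not clash, every $b\in\Sigma$ that occurs in a tag of the leader occurs with a unique slot $i(b)$. Reveal $x$ and all $y_b$ for which $b$ does not occur. For each $b$ that occurs, reveal whether $y_b\in\{\perp,i(b)\}$, and reveal $y_b$ if it is not in this set. Denote this information by $\mathcal G$.

Given $\mathcal G$, the unrevealed coordinates are independent, and each ranges over a totally ordered set, with $\perp<i(b)$. The events $\{T^l\ge t\}$ are increasing in these coordinates. Each is contained in some $\{y_b=i(b)\}$, so its conditional probability $\rho_l$ satisfies
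$$\rho_l\le\frac{(1-\delta)/q}{\delta+(1-\delta)/q}\le\frac1{\delta q}\le\eta.$$

Harris' inequality [11] states that decreasing events are positively correlated under a product measure on totally ordered sets. Applied repeatedly to the complements, it gives
$$\Pr[T<t\mid\mathcal G]\ge\prod_l(1-\rho_l)\ge\exp\Big(-\frac1{1-\eta}\sum_l\rho_l\Big).$$
By Jensen's inequality, $-\ln(1-p_t)\le\sum_l\Pr[T^l\ge t]/(1-\eta)$. The claim follows from $-\ln(1-p)\ge p+p^2/2$. $\square$

*Proof of Lemma 13.* We construct a feasible response that gives the follower a patronage of at least $(1-10\delta)n_0$. Let $a^*$ be a consistent labeling. Call a cell *good* if it does not clash and is not touched by $L$. At most $2\delta|\mathcal C|$ cells are not good. Let $\operatorname{cost}(c)$ be the total cost of the leader's pieces in cell $c$. Its average over all cells is at most $kB/|\mathcal C|=1$.

**The response in a good cell.** We treat lower and upper pieces separately. For either kind, let $X_t$ be the union of the $t$-th sets of the leader's pieces of that kind. Let $T^l$ denote their heights and $T$ the maximum height, with $T=0$ if there are no such pieces.

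Since the $\xi_s$ are independent, their mutual informations with $T$ sum to at most the entropy of $T$, which is at most $\ln(m+1)$. By Pinsker's inequality [7] and (5), there is an index $s$ such that the law of $(T,\xi_s)$ is within total variation distance $\min\{\delta,\eta/\phi(m)\}$ of the product of its marginals.

Define a response stack $(R_1,\dots,R_m)$ of the same kind. For the lower kind, $R_1$ is the set of all profiles. For the upper kind, $R_1$ is the union of the leader's special pieces in the cell. In both cases,
$$R_{t+1}=X_t\cap\{\xi_s\ge t\}\qquad(1\le t<m).$$
All these sets are increasing. The height $T'$ of the response is at most $1+\min\{T,\xi_s\}$, and it equals $T+1$ whenever $1\le T\le\xi_s$.

**Cost of the response.** We price the two response stacks by the formulas for lower and upper pieces. With $p_t=\Pr[T\ge t]$, the choice of $s$, condition (S1) and Lemma 12 give
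$$\mathbb E\phi(T')\le w_1+\sum_{t=1}^{m-1}w_{t+1}\theta_tp_t+\eta\le\frac{\beta\lambda}{1-\eta}\sum_l\mathbb E\phi(T^l)+\frac\beta{4m}+\eta.$$

For the upper stack, it remains to bound the terms involving $\kappa$. By monotonicity and subadditivity, $\beta\sum_{t\ge2}\lambda^t\kappa(R_t)$ is at most $\lambda$ times the sum of the $\kappa$-terms in the costs of the leader's upper pieces.

The set $R_1$ is covered by the set $Q$ of tags of the leader's special pieces. As the cell does not clash, $|Q_b|\le1$ for all $b$. Hence $\kappa(R_1)$ exceeds the cost of those pieces by at most $16/q\le\eta$.

Altogether, the two response stacks cost at most
$$\beta\Big(\frac\lambda{1-\eta}\operatorname{cost}(c)+\frac1{2m}+3\eta\Big).$$
Summing over the good cells gives a total of at most $\beta\big(1-\frac1{2m}+5\eta\big)|\mathcal C|$.

**Feasibility.** In a good cell $c$, let $b$ be the common value of $\pi_{ci}(a^*(u_{ci}))$. For each $i\in[q]$, intersect all sets of both response stacks with $\{y_b=i\}$. This gives a lower and an upper piece with tag $(b,i)$, which we place in slot $i$.

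This splitting does not increase the total cost. Indeed, the cost of a stack is an expectation over $(y,\xi)$ of a nonnegative quantity that vanishes where the stack is empty, and the events $\{y_b=i\}$ are disjoint.

For each vertex $u$, pack the pieces in its slots greedily into influencers with label $a^*(u)$. All but the last of these have cost at least $(1-\eta)B$. Using $|\mathcal C|=kB$ and $|U|=\eta k$, the number of influencers is at most
$$\frac{\beta\big(1-\frac1{2m}+5\eta\big)k}{1-\eta}+\eta k\le\beta k\Big(1-\frac1{2m}+8\eta\Big)=\beta k.$$
Every influencer has a copy outside $L$. We therefore obtain a feasible response $S$, which touches no cell.

**Patronage of the response.** Call a profile in a good cell *lost* if $y_b=\perp$, or if $\xi_s<T$ for one of the two kinds. For each kind, the choice of $s$ and (S2) give
$$\Pr[\xi_s<T]\le\mathbb E(1-\theta_T)+\delta\le\delta\,\mathbb E\phi(T)+\delta.$$
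Thus a profile is lost with probability at most $\delta(3+\operatorname{cost}(c))$.

At any other profile, the follower's level exceeds the leader's level $h$. The lower response is at least $1$ and exceeds all lower pieces of the leader. The upper response exceeds every positive level assigned by the leader's special or upper pieces. By (4), the follower's share at such a profile is at least
$$\frac{J_{h+1}}{J_{h+1}+2J_h}\ge1-2\delta\big(1+\phi(h-t_0)\big).$$
If $h>t_0$, some piece of the leader has height at least $h-t_0$ at this profile. Hence $\mathbb E\phi(h-t_0)\le\operatorname{cost}(c)$.

In a good cell, the follower's average share is therefore at least $1-\delta(5+3\operatorname{cost}(c))$. Averaging over cells and accounting for those that are not good yields $\sigma_{\mathtt R}(L,S)\ge(1-10\delta)n_0$.

Every best response achieves at least this value. The two patronages sum to at most $n\le(1+\delta)n_0$. Hence every best response leaves at most $11\delta n_0$ to the leader. $\square$

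*Proof of Theorem 8.* Suppose a $(2^{-26}/\delta)$-approximation exists. Given a formula, construct the network, run the algorithm, and accept if its output $L$ is revealing. By Lemma 10, an unsatisfiable formula is never accepted.

For a satisfiable formula, Lemma 11 gives
$$\mathbb E\,\overline\sigma(L)\ge\mathbb E\,\sigma(L)\ge2^{26}\delta\,\underline\sigma(L^*)\ge32\delta n_0.$$
We always have $\overline\sigma(L)\le2n_0$. By Lemma 13, $\overline\sigma(L)\le11\delta n_0$ unless $L$ is revealing. The formula is therefore accepted with probability at least $10\delta$, which is a positive constant. Repetition places 3SAT in $\mathrm{RP}$. $\square$

### A.3 Proofs of the main theorems

For the algorithms we may assume $\Delta\le\max\{n,16\}$. The values $m$ and $\alpha^m$ chosen below are then polynomially bounded.

*Proof of Theorem 1.* (a) Let $\beta=1$. Let $m$ be the least integer with $m^m\ge\Delta$, so that $m=O(\Lambda)$, and set $C_t=m$ for all $t$. Since $\alpha^{m-1}\le e$ and $1-1/\alpha=1/(m+1)$, we have $\Gamma\le2e$. Theorem 7 gives the claim.

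(b) Let $m$ be the largest multiple of four with $m^{4m}\le\Delta$, so that $m=\Omega(\Lambda)$. Lemma 9(a) and Theorem 8 rule out the ratio $2^{-46}m^2$. $\square$

*Proof of Theorem 2.* Use the parameters from the proof of Theorem 1(a), and let $L$ maximize $\int f_v(L)$ subject to $|L|\le k$. Then $\int f_v(L)\ge W$ by (2), and $\int f_v(S)\le\int f_v(L)$ for every feasible $S$. Lemma 5 with $P=\emptyset$ yields
$$\underline\sigma(L)\ge\frac{W}{16e\,(m+1)}.$$

The optimal value thus lies between $\Omega(W/\Lambda)$ and $W$. By (2), $\sigma_{\mathtt L}(\cdot,\emptyset)$ is a coverage function, and hence monotone and submodular. The sampler in the proof of Lemma 6 evaluates it within $W/(100k)$ with high probability. The greedy algorithm, which attains a $1-1/e$ fraction of the optimum with exact values [18], loses at most a further $W/50$ with these estimates. It therefore estimates $W$ within a constant factor. $\square$

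*Proof of Theorem 3.* (a) Let $m=\max\big\{2,\lceil\sqrt{2\ln\Delta/\ln\beta}\,\rceil\big\}$ and $C_t=\beta^{m-t}$. The product of the $C_t$ is $\beta^{m(m+1)/2}\ge\Delta$. Since $\alpha^tC_t\le e\beta^m$ for all $t<m$, we have $\Gamma\le e(m+1)\beta^m$. Theorem 7 gives the ratio
$$O(m^3\beta^m)=\exp\big((1+o(1))\sqrt{2\ln\beta\ln\Delta}\big).$$

(b) By Lemma 9(b), there is a schedule of degree at most $\Delta$ with $m=(1-o(1))\sqrt{2\ln\Delta/\ln\beta}$. Theorem 8 rules out the ratio
$$2^{-26}/\delta=\beta^{(1-o(1))m}=\exp\big((1-o(1))\sqrt{2\ln\beta\ln\Delta}\big).\qquad\square$$
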